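\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{frontmatter}
\title{Sharp max-min bounds for matrix best approximation\\ in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the min-max value of the spectral approximation problem for a $k$-dimensional subspace of matrices with the max-min value of the problem that consists of $m$ identical diagonal blocks. Faber, Liesen and Tich\'y stated that the values agree for $m=2$. We show that this holds for all problems exactly when $k\leq 4$ in the real case and $k\leq 3$ in the complex case, and we study the smallest possible ratio of the two values for all $k$ and $m$. For real matrices it is one if $2k<m(m+3)$, and zero otherwise. For complex matrices there is an intermediate range, $m(m+2)\leq 2k<m(m+3)$, in which equality can fail but the ratio is at least $\frac{m+1}{2}\tan\frac{\pi}{2(m+1)}$. This bound is attained for each $m\geq 2$. Hence the smallest ratio is either zero or larger than $\pi/4$, and $\pi/4$ is best possible. The key step is to show that every real subspace of $\C^{r\times r}$ of dimension larger than $r(r-1)$ contains a nonzero normal matrix. Finally, we prove that the number of blocks needed for equality does not decrease when only GMRES problems are admitted.
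\end{abstract}

\begin{keyword}
matrix approximation problems \sep min-max and max-min problems \sep subspaces of matrices \sep normal matrices \sep ideal GMRES \sep worst-case GMRES
\MSC[2020] 41A50\sep 15A60\sep 49K35\sep 65F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Best approximation in an operator norm is a min-max problem: a single approximation has to be good for all vectors at once. If the approximation may depend on the vector, the error can be smaller, and one would like to know by how much. To be specific, let $\F\in\{\R,\C\}$, let $\X\subset\F^{n\times n}$ be a subspace of dimension $k\geq 1$, and let $Y\in\F^{n\times n}\setminus\X$. A matrix $X_*\in\X$ that attains the value
\begin{equation}\label{eqn:phi}
\varphi(Y,\X)\equiv\min_{X\in\X}\|Y-X\|_2
\end{equation}
is called a \emph{spectral approximation} of $Y$ from $\X$. This value does not change when $Y-X$ is replaced by the block diagonal matrix $I_m\otimes(Y-X)$. The max-min value of the problem with $m$ blocks can be written with the Frobenius norm as
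\begin{equation}\label{eqn:psi}
\psi_m(Y,\X)\equiv\max_{\substack{V\in\F^{n\times m}\\ \|V\|_F=1}}\,\min_{X\in\X}\|(Y-X)V\|_F .
\end{equation}
(The maximum exists because the inner minimum is upper semicontinuous in $V$.) We omit the arguments when they are clear. We have $\psi_1\leq\psi_2\leq\dots\leq\varphi$, and our subject is the number
\begin{equation}\label{eqn:c}
c_\F(k,m)\equiv\inf\frac{\psi_m(Y,\X)}{\varphi(Y,\X)},
\end{equation}
where the infimum is taken over all $n$, all $k$-dimensional subspaces $\X\subset\F^{n\times n}$, and all $Y\notin\X$.

The best known instance is $Y=I$ and $\X=\spn\{A,\dots,A^k\}$. Then $\varphi$ is the \emph{ideal GMRES} value of Greenbaum and Trefethen~\cite{GrTr94}, and $\psi_1$ is the \emph{worst-case GMRES} value. They coincide if $k=1$ or if $A$ is normal~\cite{GrGu94,Jo94}. They differ in general~\cite{FJKM96}, and Toh~\cite{To97} showed that $\psi_1/\varphi$ can be arbitrarily small for $k=3$.

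Faber, Liesen and Tich\'y~\cite{FLT25} characterized the equality $\psi_1=\varphi$ for general subspaces. Their final theorem (Theorem~21 in the version of June 2025, to which all our references apply) states that $\psi_2=\varphi$ always holds. Its proof represents a point in the convex hull of a set by two points of the set, which is not always possible. With Carath\'eodory's theorem the same argument yields $\psi_m=\varphi$ for $m\geq k+1$ if $\F=\R$, and for $m\geq 2k+1$ if $\F=\C$. The standard rank reduction for positive semidefinite matrices~\cite{AuPo79,Ba95,Pa98} lowers this to about $\sqrt{2k}$ blocks; see Lemma~\ref{lem:rank} below. The closest results in operator theory concern $\F=\C$ and $m=\lfloor\sqrt{2k}\rfloor$. In our notation, Li and Pan~\cite{LiPa01} showed that then $\psi_m>0$, and M\"uller and Ptak~\cite{MuPt05} showed that for each $\X$ the ratio $\psi_m/\varphi$ has a positive lower bound that is independent of $Y$.

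Our main result, Theorem~\ref{thm:main}, identifies all pairs $(k,m)$ with $c_\F(k,m)=1$ and all pairs with $c_\F(k,m)=0$, and it gives a sharp lower bound for the remaining ones. It implies that for every $Y$ and $\X$,
\begin{equation}\label{eqn:intro}
\frac{\pi}{4}\,\varphi<\psi_m\leq\varphi\quad\mbox{whenever}\quad 2k<m(m+3).
\end{equation}
The constant $\pi/4$ cannot be increased, and for $2k\geq m(m+3)$ no positive constant is possible. The real case needs only the rank reduction and an example. The main work is in the complex case, where \eqref{eqn:intro} includes pairs $(k,m)$ for which equality fails.

The plan of the paper is the following. In Section~\ref{sec:cert} we write the optimality conditions in block form and recall the rank reduction, which uses a Hermitian matrix in a certain subspace. In Section~\ref{sec:normal} we show that smaller subspaces still contain a normal matrix. The loss caused by its nonreal eigenvalues is estimated in Section~\ref{sec:plane}. In Section~\ref{sec:minmax} we give the extremal examples and prove the main result, and in Section~\ref{sec:gmres} we turn to GMRES.

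\section{A block formulation of the optimality conditions}\label{sec:cert}

We first give a name to the matrices that prove the optimality of an approximation.

\begin{defn}\label{def:cert}
Let $X_*\in\X$ and $R\equiv Y-X_*$. A matrix $V\in\F^{n\times\ell}$ is called a \emph{certificate} for $X_*$ if
$$\|V\|_F=1,\quad R^HRV=\|R\|_2^2\,V,\quad\mbox{and}\quad \tr(V^HR^HXV)=0\;\mbox{ for all $X\in\X$}.$$
\end{defn}

A certificate remains a certificate when we append zero columns or multiply it from the right by a unitary matrix. The following lemma restates known results; for $m=1$ its second part is contained in~\cite[Theorem~18]{FLT25}.

\begin{lem}\label{lem:cert}
Let $X_*\in\X$.
\begin{itemize}
\item[$(1)$] $X_*$ is a spectral approximation of $Y$ if and only if it has a certificate.
\item[$(2)$] If $X_*$ is a spectral approximation of $Y$, then $\psi_m=\varphi$ if and only if $X_*$ has a certificate with $m$ columns.
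\end{itemize}
\end{lem}

\begin{proof}
If $V$ is a certificate with $\ell$ columns, then $RV$ is orthogonal to all $XV$, $X\in\X$, in the Frobenius inner product. Hence
$$\varphi\leq\|R\|_2=\|RV\|_F=\min_{X\in\X}\|(Y-X)V\|_F\leq\psi_\ell\leq\varphi,$$
which proves both ``if'' statements.

Let $X_*$ be a spectral approximation. By the matrix form of Singer's theorem (see~\cite[Corollary~7]{FLT25}, and also~\cite{LaRi81,Si70}), there are unit vectors $v_j$ with $R^HRv_j=\|R\|_2^2v_j$ and positive numbers $\omega_j$ with sum one, $j=1,\dots,\ell$, such that $\sum_j\omega_j(Rv_j)^HXv_j=0$ for all $X\in\X$. The matrix with the columns $\sqrt{\omega_j}\,v_j$ is a certificate. If in addition $\psi_m=\varphi$, and $V$ attains the maximum in \eqref{eqn:psi}, then
$$\varphi=\min_{X\in\X}\|(Y-X)V\|_F\leq\|RV\|_F\leq\|R\|_2=\varphi.$$
Equality in the first inequality gives the third condition of Definition~\ref{def:cert}, and equality in the second one gives the second condition.
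\end{proof}

Next we apply the rank reduction of Barvinok~\cite{Ba95} and Pataki~\cite{Pa98}; cf.\ also~\cite{AuPo79}. We include the argument because we will modify it later.

\begin{lem}\label{lem:rank}
Every spectral approximation has a certificate with $\ell$ columns, where $\ell(\ell+1)\leq 2k+2$ if $\F=\R$, and $\ell^2\leq 2k+1$ if $\F=\C$.
\end{lem}

\begin{proof}
Let $V$ be a certificate with the smallest number $\ell$ of columns. For a Hermitian matrix $N\in\F^{\ell\times\ell}$ the conditions
$$\tr(V^HVN)=0\quad\mbox{and}\quad\tr(V^HR^HXVN)=0\;\mbox{ for all $X\in\X$}$$
amount to $k+1$ real linear equations if $\F=\R$, and to $2k+1$ if $\F=\C$. The number of real unknowns is $\ell(\ell+1)/2$ and $\ell^2$, respectively. If the assertion is false, there is a solution $N\neq0$, and after multiplication by a real number its largest eigenvalue is one. Then $I-N=BB^H$ with $B\in\F^{\ell\times(\ell-1)}$, and $VB$ is a certificate with $\ell-1$ columns. This is a contradiction.
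\end{proof}

\section{Normal matrices in large subspaces}\label{sec:normal}

A real subspace of $\C^{r\times r}$ of dimension $r^2$ need not contain a nonzero Hermitian matrix. For normal matrices the critical dimension is smaller by $r$. We show this by counting intersections modulo two, with the standard tools from~\cite[Chapter~2]{GuPo74}. Parity arguments have been used before to find matrices of small rank in real subspaces; see, e.g.,~\cite{FaFrLo02}.

\begin{thm}\label{thm:normal}
Let $r\geq 2$. Every real subspace $\cL\subseteq\C^{r\times r}$ with $\dim_\R(\cL)>r(r-1)$ contains a nonzero normal matrix.
\end{thm}

\begin{proof}
All dimensions in this proof are real, and $q\equiv r(r-1)+1$. Let $\cN$ be the closed set of all normal matrices in $\C^{r\times r}$. Those with $s$ distinct eigenvalues of given multiplicities $n_1,\dots,n_s$ form an embedded submanifold of dimension
$$r^2-(n_1^2+\dots+n_s^2)+2s.$$
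Indeed, they are locally parametrized by their eigenvalues and their mutually orthogonal eigenspaces, and these data are recovered smoothly from the matrix by the Riesz projections. The manifold $\cN_0$ of the normal matrices with simple eigenvalues has dimension $r^2+r$, and thus codimension $q-1$. Since $2-n_j^2\leq n_j-4$ for $n_j\geq2$, each of the finitely many other manifolds has codimension at least $q+3$.

Let $D\equiv\diag(1,2,\dots,r)$, and let $\mathcal U$ be the space of the strictly upper triangular complex matrices, which has dimension $q-1$. We choose a real linear map $\Phi_0:\R^q\to\C^{r\times r}$ with $\Phi_0e_1=D$ that maps $e_1^\perp$ onto $\mathcal U$. A normal triangular matrix is diagonal, so $\pm e_1$ are the only points $x$ on the unit sphere $S^{q-1}$ with $\Phi_0x\in\cN$. The tangent space of $\cN_0$ at $\pm D$ contains all complex diagonal matrices. It also contains all $KD-DK$ with $K^H=-K$, i.e., all Hermitian matrices with zero diagonal. Together with $\mathcal U$ these span $\C^{r\times r}$. Hence the restriction of $\Phi_0$ to $S^{q-1}$ is transversal to $\cN_0$.

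Suppose that $\cL\cap\cN=\{0\}$, and let $\Phi_1:\R^q\to\cL$ be linear and injective. For a real linear map $\Theta:\R^q\to\C^{r\times r}$ we define
$$h(t,x)\equiv(1-t)\Phi_0x+t\Phi_1x+t(1-t)\Theta x,\quad (t,x)\in[0,1]\times S^{q-1}.$$
For $0<t<1$ the derivative with respect to $\Theta$ is surjective. By the parametric transversality theorem we can fix $\Theta$ so that on $(0,1)\times S^{q-1}$ the map $h$ is transversal to all the manifolds above. Its domain has dimension $q$, so it misses those of codimension larger than $q$. Taking into account what we know for $t=0$ and $t=1$, we see that
$$\mathcal M\equiv h^{-1}(\cN)=h^{-1}(\cN_0)$$
is a compact one-dimensional manifold whose boundary consists of the two points $(0,\pm e_1)$. These points are therefore the ends of one component of $\mathcal M$, which is an arc. Since $h(t,-x)=-h(t,x)$, the map $(t,x)\mapsto(t,-x)$ preserves $\mathcal M$. It interchanges the two ends, so it maps the arc into itself and has a fixed point on it. This is impossible, because $x\neq-x$ on $S^{q-1}$.
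\end{proof}

The space $\mathcal U$ shows that the bound on the dimension is sharp. Note that a nonzero normal matrix is not nilpotent. Over $\C$, Theorem~\ref{thm:normal} thus strengthens Gerstenhaber's bound $r(r-1)/2$ on the complex dimension of a subspace of nilpotent matrices~\cite{Ge58}.

\section{An auxiliary inequality for points in the plane}\label{sec:plane}

For $r\geq2$ we define
$$\gamma_r\equiv\frac r2\tan\frac{\pi}{2r}.$$
These numbers decrease strictly from $\gamma_2=1$ and $\gamma_3=\sqrt3/2$ to the limit $\pi/4$.

We need to compare a weighted sum of distances from the origin with the corresponding sum of distances from one of the given points. For equal weights this is the star problem of Fekete and Meijer~\cite{FeMe00}. They proved \eqref{eqn:star} with $1/\sqrt2$ in place of $\gamma_r$. Dumitrescu, T\'oth and Xu~\cite{DuToXu08} obtained $1/1.3631$ and proposed the value $\gamma_r$. Like them, we project the points radially onto the unit circle. In this paper the inequality is only a tool for evaluating a constant, and we claim no priority for it. We give a complete proof of the weighted form that we use.

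\begin{lem}\label{lem:star}
If $r\geq2$, $z_1,\dots,z_r\in\C$, and $w_1,\dots,w_r\geq0$, then
\begin{equation}\label{eqn:star}
\gamma_r\min_{1\leq i\leq r}\sum_{j=1}^rw_j|z_i-z_j|\leq\sum_{j=1}^rw_j|z_j|.
\end{equation}
\end{lem}

\begin{proof}
We first note that for $|u_j|=1$ and $\mu_j\geq0$,
\begin{equation}\label{eqn:circle}
\gamma_r\sum_{i,j=1}^r\mu_i\mu_j|u_i-u_j|\leq\Big(\sum_{j=1}^r\mu_j\Big)^2;
\end{equation}
see~\cite{FT56} for equal weights. To see this, write $u_j=s_j^2$, so that $|u_i-u_j|=2|\mathrm{Im}(s_i\overline{s}_j)|$. The double sum is four times the area of the Minkowski sum of the segments $[0,\mu_js_j]$. This is a convex polygon with at most $2r$ sides and perimeter $L=2\sum_j\mu_j$. By the isoperimetric inequality for polygons its area is at most $\frac{L^2}{8r}\cot\frac{\pi}{2r}$, which gives \eqref{eqn:circle}.

\medskip
\emph{Step 1: A minimal counterexample.}
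For $r=2$ the triangle inequality gives \eqref{eqn:star}. Consider a counterexample with the smallest $r\geq3$. Its points are nonzero because $\gamma_r\leq1$, and they are distinct because equal points could be merged. Let $d_{ij}\equiv|z_i-z_j|$, $D\equiv[d_{ij}]$, $\rho_j\equiv|z_j|$, $u_j\equiv z_j/\rho_j$, and $\one\equiv[1,\dots,1]^T$. The linear program
$$\min\rho^Tw\quad\mbox{s.t.}\quad Dw\geq\one,\quad w\geq0$$
has a value $\tau$ with $0<\tau<\gamma_r$. Let $w$ be an optimal vertex. It violates \eqref{eqn:star}, and it has no zero entry, since otherwise we could delete a point. At a vertex $r$ constraints are active, and hence $Dw=\one$. Duality and complementary slackness yield a vector $y\geq0$ with $Dy=\rho$ and $\one^Ty=\tau$. In particular,
\begin{equation}\label{eqn:lip}
|\rho_i-\rho_j|\leq\tau d_{ij}.
\end{equation}
Multiplying all points by $\alpha>0$ replaces $w$ by $w/\alpha$ and leaves $y$ and $\tau$ unchanged. We may therefore assume that $\one^Tw=\rho^Ty$.

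\medskip
\emph{Step 2: Representation by unit vectors.}
Let
$$g_i\equiv\frac{\rho_i+1}{2},\quad h_i\equiv\frac{\rho_i-1}{\rho_i+1},\quad\kappa_{ij}\equiv\frac{d_{ij}}{g_ig_j},\quad b\equiv\frac{y+w}{2},\quad\delta\equiv\frac{y-w}{2}.$$
We have $d_{ij}^2=\rho_i\rho_j|u_i-u_j|^2+(\rho_i-\rho_j)^2$ and $\rho_i-\rho_j=2g_ig_j(h_i-h_j)$. With \eqref{eqn:lip} this gives
\begin{equation}\label{eqn:kappa}
\kappa_{ij}^2=(1-h_i^2)(1-h_j^2)|u_i-u_j|^2+4(h_i-h_j)^2,\quad 2|h_i-h_j|\leq\tau\kappa_{ij}.
\end{equation}
Moreover, $Db=g$, $(D\delta)_i=g_ih_i$, $b^TD\delta=0$, and $b^TDb-\delta^TD\delta=\tau$. If we put $K\equiv1/(b^TDb)$, $p_i\equiv Kg_ib_i>0$, and $\eta_i\equiv g_i\delta_i$, then the matrix $\kappa\equiv[\kappa_{ij}]$ satisfies
$$\one^Tp=1,\quad\kappa p=K\one,\quad\one^T\eta=0,\quad\kappa\eta=h,\quad\eta^T\kappa\eta=1/K-\tau.$$
The distance matrix $D$ has exactly one positive eigenvalue~\cite{Sc37}, and so has the congruent matrix $\kappa$. Since $p^T\kappa p>0$, the quadratic form of $\kappa$ is nonpositive on $(\kappa p)^\perp=\one^\perp$. The matrix $G\equiv\one\one^T-\kappa/K$ satisfies $Gp=0$, and it is therefore positive semidefinite. Thus $G_{ij}=P_i^TP_j$ with distinct real unit vectors $P_i$, and $\sum_ip_iP_i=0$. We write $-K\sum_j\eta_jP_j=\zeta e$ with $\zeta\geq0$ and a unit vector $e$, and we put $x_i\equiv e^TP_i$. Then
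\begin{equation}\label{eqn:zeta}
h_i=\zeta x_i\quad\mbox{and}\quad\zeta^2=K^2\eta^TG\eta=K\tau-1.
\end{equation}
Below, $\E$ denotes the mean over independent indices $i,j$ with the distribution $p$. We have $\E x_i=0$, $\E G_{ij}=0$, $\E\kappa_{ij}=K$, and $v\equiv\E x_i^2\in[0,1]$.

\medskip
\emph{Step 3: Two moment estimates.}
Expanding $|u_i-u_j|^2$ in \eqref{eqn:kappa} we obtain
$$K^2(1+\E G_{ij}^2)=\E\kappa_{ij}^2\leq2(1-\zeta^2v)^2+8\zeta^2v=2(1+\zeta^2v)^2,$$
and hence, by \eqref{eqn:zeta},
\begin{equation}\label{eqn:second}
1+\E G_{ij}^2\leq2\tau^2.
\end{equation}
If $r=3$, then $\sum_ip_iP_iP_i^T$ has trace one and rank at most two, so its squared Frobenius norm $\E G_{ij}^2$ is at least $1/2$. This gives $\tau^2\geq3/4=\gamma_3^2$, a contradiction. From now on $r\geq4$.

Let $\sigma\equiv\sqrt{1-\tau^2}$, $a_{ii}\equiv0$, and $a_{ij}\equiv(x_i-x_j)^2/\|P_i-P_j\|_2^2$ for $i\neq j$. Let $\beta_{ij}\equiv(\kappa_{ij}^2-4(h_i-h_j)^2)^{1/2}$. By \eqref{eqn:kappa} we have $\beta_{ij}\geq\sigma\kappa_{ij}$, and from $\kappa_{ij}=K\|P_i-P_j\|_2^2/2$ we get
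$$\kappa_{ij}-\beta_{ij}\leq\frac{4(h_i-h_j)^2}{(1+\sigma)\kappa_{ij}}=\frac{8\zeta^2a_{ij}}{(1+\sigma)K},\quad i\neq j.$$
On the other hand, \eqref{eqn:circle} with $\mu_j=p_j(1-h_j^2)^{1/2}$ and the Cauchy--Schwarz inequality show that $\E\beta_{ij}\leq(1-\zeta^2v)/\gamma_r<(1-\zeta^2v)/\tau$. Consequently,
$$\frac{\zeta^2(1+v)}{\tau}=K-\frac{1-\zeta^2v}{\tau}<\frac{8\zeta^2\,\E a_{ij}}{(1+\sigma)K}.$$
Thus $\zeta>0$, and $K\geq1/\tau$ yields
\begin{equation}\label{eqn:lower}
2\,\E a_{ij}>\frac{1+v}{4(1-\sigma)}.
\end{equation}

\medskip
\emph{Step 4: The contradiction.}
For $i\neq j$ the vectors $P_i-P_j$ and $P_i+P_j$ are orthogonal, so that
$$(x_i-x_j)^2=2a_{ij}(1-G_{ij})\quad\mbox{and}\quad(x_i+x_j)^2\leq2(1-a_{ij})(1+G_{ij}).$$
Subtraction gives $a_{ij}\leq(1+G_{ij})/2-x_ix_j$. We multiply this by $(1+G_{ij})/2$ and add $a_{ij}(1-G_{ij})/2=(x_i-x_j)^2/4$ to obtain
$$a_{ij}\leq\frac{(1+G_{ij})^2}{4}-\frac{1+G_{ij}}{2}\,x_ix_j+\frac{(x_i-x_j)^2}{4}.$$
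For $i=j$ the right hand side exceeds the left hand side by $1-x_i^2$. We now take means and use \eqref{eqn:second} together with
\begin{align*}
\E(G_{ij}x_ix_j)&=\Big\|\sum_ip_ix_iP_i\Big\|_2^2\geq v^2,\\
\sum_ip_i^2(1-x_i^2)&\geq\sum_ip_i^2(1-x_i^2)^2\geq\frac{(1-v)^2}{r}.
\end{align*}
The result is $2\,\E a_{ij}\leq\tau^2+v-v^2-\frac2r(1-v)^2$. In view of \eqref{eqn:lower},
$$f\equiv\frac{1+v}{4(1-\sigma)}-(1-\sigma^2)-v+v^2+\frac2r(1-v)^2<0.$$
The expression $f$ increases with $\sigma$ and does not increase with $r$. From $\sigma^2>1-\gamma_r^2$ and $\gamma_4^2<0.6863$, $\gamma_6^2<0.6462$, $\gamma_{11}^2<0.6254$, $\gamma_{21}^2<0.6192$ we get the following bounds:
$$\begin{array}{c|c|l}
r&\mbox{lower bound on $\sigma$}&\mbox{lower bound on $f$}\\ \hline
4,\,5&0.56&0.281-1.232\,v+1.4\,v^2\\
6,\dots,10&0.59&0.157-0.791\,v+1.2\,v^2\\
11,\dots,20&0.6&0.085-0.575\,v+1.1\,v^2\\
\geq21&0.617&0.033-0.348\,v+v^2
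\end{array}$$
All four polynomials have a negative discriminant. Hence $f>0$, which is the desired contradiction.
\end{proof}

We will apply the lemma in the following form.

\begin{cor}\label{cor:star}
Let $r\geq2$, let $\lambda_1,\dots,\lambda_r\in\C$ be not all zero, and let $\omega_1,\dots,\omega_r\geq0$ have sum one. Then there is an index $i$ with $\lambda_i\neq0$ and
$$\sum_{j=1}^r\omega_j\,|1-\lambda_j/\lambda_i|\leq1/\gamma_r.$$
\end{cor}

\begin{proof}
Let $J\equiv\{j:\lambda_j\neq0\}$. We use Lemma~\ref{lem:star} with $z_j=1/\lambda_j$ and $w_j=\omega_j|\lambda_j|$ for $j\in J$. For $j\notin J$ we repeat one of these points with weight zero. This gives an $i\in J$ with $\sum_{j\in J}\omega_j|1-\lambda_j/\lambda_i|\leq\sum_{j\in J}\omega_j/\gamma_r$. Each remaining term equals $\omega_j\leq\omega_j/\gamma_r$.
\end{proof}

\section{Min-max vs.\ max-min problems with $m$ blocks}\label{sec:minmax}

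From now on $r\equiv m+1$. We begin with three examples. In each of them $Y=I\in\F^{r\times r}$, and all matrices in $\X$ have trace zero. Then $\|I-X\|_2\geq|\tr(I-X)|/r=1$, so that $\varphi=1$ and $X_*=0$ is a spectral approximation.

\begin{example}\label{ex:zero}
Let $\X$ consist of all upper triangular matrices in $\F^{r\times r}$ with trace zero, so that $k=m(m+3)/2$. For any $V\in\F^{r\times m}$ there is a vector $u\neq0$ with $u^HV=0$. Let its first nonzero entry be in position $j$, and scale $u$ so that this entry is one. Then $e_ju^H$ is upper triangular with the diagonal $e_j$. Hence $X\equiv I-re_ju^H\in\X$ and $(I-X)V=0$. This shows that $\psi_m=0$.
\end{example}

\begin{example}\label{ex:sharp}
Let $\F=\C$, $m\geq2$, and $\xi\equiv\exp(2\pi\mathrm{i}/r)$. Let $\X$ consist of all upper triangular matrices $X=[x_{ij}]$ with
$$\sum_{l=1}^rx_{ll}=\sum_{l=1}^r\xi^lx_{ll}=0,$$
so that $k=m(m+3)/2-1$. For $V\in\C^{r\times m}$ with $\|V\|_F=1$ we choose $u$ and $j$ as in Example~\ref{ex:zero}. We define $d_j\equiv0$, $d_l\equiv\gamma_r|1-\xi^{l-j}|/(1-\xi^{l-j})$ for $l\neq j$, and
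$$Z=[z_{il}]\equiv\diag(d_1,\dots,d_r)+\Big(r-\sum_{l=1}^rd_l\Big)e_ju^H.$$
This matrix is upper triangular with trace $r$. Since $\sum_l|1-\xi^l|=2\cot\frac{\pi}{2r}=r/\gamma_r$, we have
$$\sum_{l=1}^r\xi^{l-j}z_{ll}=r-\sum_{l=1}^rd_l(1-\xi^{l-j})=0.$$
Thus $I-Z\in\X$. From $ZV=\diag(d_1,\dots,d_r)V$ we get $\|ZV\|_F\leq\gamma_r$, and hence $\psi_m\leq\gamma_r$.
\end{example}

\begin{example}\label{ex:strict}
If $\F=\R$, let $k=m(m+3)/2$, and let $X_1,\dots,X_k$ be a basis of the symmetric $r\times r$ matrices with trace zero. If $\F=\C$, let $k=\lceil m(m+2)/2\rceil$, let $H_1,\dots,H_{r^2-1}$ be a real basis of the Hermitian matrices with trace zero, let $H_{r^2}\equiv0$, and put $X_j\equiv H_{2j-1}+\mathrm{i}H_{2j}$. In both cases $X_1,\dots,X_k$ are linearly independent. If $\tr(V^HX_jV)=0$ for all $j$, then $VV^H$ is a multiple of $I_r$. This is impossible for a nonzero $V\in\F^{r\times m}$. By Lemma~\ref{lem:cert}, we have $\psi_m<1$ for $\X=\spn\{X_1,\dots,X_k\}$.
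\end{example}

We can now state and prove our main result.

\begin{thm}\label{thm:main}
For all $k,m\geq1$ the numbers \eqref{eqn:c} satisfy:
\begin{itemize}
\item[$(1)$] If $2k\geq m(m+3)$, then $c_\R(k,m)=c_\C(k,m)=0$.
\item[$(2)$] $c_\R(k,m)=1$ if and only if $2k<m(m+3)$, and $c_\C(k,m)=1$ if and only if $2k<m(m+2)$.
\item[$(3)$] If $2k<m(m+3)$, then
$$c_\C(k,m)\geq\frac{m+1}{2}\tan\frac{\pi}{2(m+1)}>\frac{\pi}{4}.$$
For each $m\geq2$ the first inequality is an equality for the largest such $k$, i.e., for $k=m(m+3)/2-1$.
\end{itemize}
\end{thm}

\begin{proof}
Replacing $Y$ by $Y\oplus0$ and $\X$ by $\X\oplus\F$ increases $k$ by one and changes neither $\varphi$ nor $\psi_m$. Hence $c_\F(k,m)$ is nonincreasing in $k$. Now (1) follows from Example~\ref{ex:zero}, and the ``only if'' parts of (2) follow from Example~\ref{ex:strict}. Under the conditions in (2), Lemma~\ref{lem:rank} gives a certificate with at most $m$ columns, and Lemma~\ref{lem:cert} gives $\psi_m=\varphi$.

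To prove (3), let $\F=\C$ and $2k<m(m+3)$. Since $m(m+3)$ is even, this means that $2k\leq r^2+r-4$. Let $X_*$ be a spectral approximation and $R=Y-X_*$. We have $2k+1<(r+1)^2$, so by Lemma~\ref{lem:rank} there is a certificate $V\in\C^{n\times r}$. The subspace
$$\cL\equiv\{N\in\C^{r\times r}:\tr(V^HR^HZVN)=0\;\mbox{ for all }Z\in\X+\spn\{Y\}\}$$
has real dimension at least $2(r^2-k-1)\geq r(r-1)+2$. By Theorem~\ref{thm:normal} it contains a matrix
$$N=Q\,\diag(\lambda_1,\dots,\lambda_r)\,Q^H\neq0,\quad\mbox{where }Q^HQ=I.$$
Let $VQ=[v_1,\dots,v_r]$ and $\omega_j\equiv\|v_j\|_2^2$, so that $\omega_1+\dots+\omega_r=1$. Since $VQ$ is a certificate and $N\in\cL$, every $X\in\X$ satisfies
\begin{equation}\label{eqn:two}
\sum_{j=1}^r(Rv_j)^H(Y-X)v_j=\varphi^2\quad\mbox{and}\quad\sum_{j=1}^r\lambda_j(Rv_j)^H(Y-X)v_j=0.
\end{equation}
We choose $i$ as in Corollary~\ref{cor:star} and put $\mu_j\equiv1-\lambda_j/\lambda_i$. Then $\mu_i=0$. The matrix $W\in\C^{n\times m}$ with the columns $|\mu_j|^{1/2}v_j$, $j\neq i$, does not depend on $X$ and satisfies $\|W\|_F^2\leq1/\gamma_r$. From \eqref{eqn:two} and the Cauchy--Schwarz inequality we obtain, for every $X\in\X$,
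\begin{align*}
\varphi^2=\sum_{j\neq i}\mu_j(Rv_j)^H(Y-X)v_j&\leq\|RW\|_F\,\|(Y-X)W\|_F\\
&\leq\varphi\,\|W\|_F\,\|(Y-X)W\|_F.
\end{align*}
Therefore $W\neq0$, and
$$\psi_m\geq\min_{X\in\X}\frac{\|(Y-X)W\|_F}{\|W\|_F}\geq\frac{\varphi}{\|W\|_F^2}\geq\gamma_r\,\varphi.$$
Example~\ref{ex:sharp} shows that this bound is attained for $k=m(m+3)/2-1$.
\end{proof}

For $m\leq3$ the theorem determines $c_\F(k,m)$ for every $k$. In particular, we obtain the corrected and sharp form of the statement on ``doubled'' problems in~\cite[Theorem~21]{FLT25}.

\begin{cor}\label{cor:double}
We have
$$c_\R(k,2)=\begin{cases}1,&k\leq4,\\0,&k\geq5,\end{cases}\qquad
c_\C(k,2)=\begin{cases}1,&k\leq3,\\ \sqrt3/2,&k=4,\\0,&k\geq5.\end{cases}$$
\end{cor}

Let us add three comments.

(1) The question whether $\psi_1=\varphi$ always holds for $k=2$ and $\F=\R$ is left open in the discussion after~\cite[Corollary~20]{FLT25}. Example~\ref{ex:zero} with $m=1$ gives a negative answer.

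(2) Only the value of the constant in part (3) depends on Section~\ref{sec:plane}. If we simply take for $\lambda_i$ an eigenvalue of largest modulus, then $|\mu_j|\leq2$, and the proof gives $\psi_m\geq\varphi/2$. The existence of a bound that is independent of $n$, $k$ and $m$ is thus due to Theorem~\ref{thm:normal}.

(3) The bound $\psi_m\geq\gamma_{m+1}\varphi$ for $2k<m(m+3)$ also holds for bounded operators on a complex Hilbert space, with a supremum in \eqref{eqn:psi}. Indeed, for $0<\epsilon<1$ a compactness argument gives an orthogonal projection $P$ of finite rank with $\|PZP\|\geq(1-\epsilon)\|Z\|$ for all $Z\in\X+\spn\{Y\}$. The compressed problem has a min-max value of at least $(1-\epsilon)\varphi$ and a max-min value of at most $\psi_m$. The condition $2k<m(m+3)$ always holds for $m=\lfloor\sqrt{2k}\rfloor$. Hence the theorem of M\"uller and Ptak~\cite{MuPt05} holds with the universal bound $\pi/4$ on the ratio. We also obtain the smallest admissible $m$, which can be less than the number in~\cite{LiPa01,MuPt05}. For $k=8$, for example, three blocks suffice instead of four.

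\section{Ideal vs.\ worst-case GMRES with $m$ blocks}\label{sec:gmres}

The subspaces in Section~\ref{sec:minmax} are not spanned by powers of one matrix, and one might expect that GMRES problems need fewer blocks. Let $g_\F(k,m)$ be the infimum of $\psi_m/\varphi$ for $Y=I$ and $\X=\spn\{A,\dots,A^k\}$, taken over all nonsingular matrices $A$ over $\F$ whose minimal polynomial has degree larger than $k$. Here $\psi_m$ is the worst-case GMRES value of $I_m\otimes A$. Equivalently, it is the worst-case value of the global GMRES method~\cite{JbMeSa99} for $A$ with $m$ right hand sides.

We first show that, up to scaling, any matrices can occur in the optimality conditions of a GMRES problem.

\begin{lem}\label{lem:realize}
Let $k\geq2$ and $X_1,\dots,X_k\in\F^{r\times r}$. There are $\epsilon>0$ and a nonsingular matrix $A$ over $\F$ of order $(k+1)r$ such that $R\equiv I-A^k$ satisfies $R^HR=\frac14I_r\oplus0$, and the leading $r\times r$ block of $R^HA^j$ is $\epsilon X_j$ for $j=1,\dots,k$.
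\end{lem}

\begin{proof}
We choose $\epsilon>0$ with $\epsilon\|X_k\|_2<\frac14$. Then $P\equiv\frac14I+\epsilon X_k^H$ is nonsingular and $\|P\|_2<\frac12$. Hence $\Gamma\equiv\frac14P^{-H}P^{-1}-I$ is positive definite, and the binomial series gives a matrix $A_1\in\F^{r\times r}$ with $A_1^k=I-P$. Let
$$G_0\equiv\Gamma,\qquad G_j\equiv(I+\Gamma)A_1^j-\epsilon P^{-H}X_j,\quad j=1,\dots,k.$$
From $(I+\Gamma)P=\frac14P^{-H}$ and $\epsilon X_k=P^H-\frac14I$ we see that $G_k=G_0$.

Let $E_0,\dots,E_{k-1}\in\F^{kr\times r}$ be the block columns of $I_{kr}$, and let $\Pi$ be the cyclic shift with $\Pi E_j=E_{j+1}$, where the indices are taken modulo $k$. Let $M$ be obtained from $I_{kr}$ by replacing the first block row with $\Gamma^{-1/2}[G_0,\dots,G_{k-1}]$. Then $M$ is nonsingular, and $W\equiv ME_0=E_0\Gamma^{1/2}$ satisfies $W^HM=[G_0,\dots,G_{k-1}]$. For $A_2\equiv M\Pi M^{-1}$ we thus have $A_2^k=I$ and $W^HA_2^jW=G_j$ for $j=0,\dots,k$. We define
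$$A\equiv\begin{bmatrix}A_1&0\\A_2W-WA_1&A_2\end{bmatrix}.$$
This matrix is nonsingular, and
$$A^j=\begin{bmatrix}A_1^j&0\\A_2^jW-WA_1^j&A_2^j\end{bmatrix},\qquad R=\begin{bmatrix}P&0\\-WP&0\end{bmatrix}.$$
The only nonzero block of $R^HR$ is $P^H(I+\Gamma)P=\frac14I$, and the leading block of $R^HA^j$ is $P^H((I+\Gamma)A_1^j-G_j)=\epsilon X_j$.
\end{proof}

\begin{thm}\label{thm:gmres}
For $\F\in\{\R,\C\}$ and all $m\geq1$ the following hold:
\begin{itemize}
\item[$(1)$] $c_\F(k,m)\leq g_\F(k,m)\leq c_\F(k-1,m)$ for all $k\geq2$.
\item[$(2)$] For all $k\geq1$ we have $g_\F(k,m)=1$ if and only if $c_\F(k,m)=1$.
\end{itemize}
\end{thm}

\begin{proof}
The inequality $c_\F(k,m)\leq g_\F(k,m)$ holds for all $k\geq1$ by definition.

(1) Let $T_1,\dots,T_{k-1}$ be a basis of a subspace $\X\subset\F^{n\times n}$, and let $T_k\equiv Y\notin\X$. We use block matrices with the block indices $0,\dots,k$. Let $N$ have the blocks $N_{j,j-1}=I$ for $j=1,\dots,k-1$ and $N_{k,j-1}=T_j$ for $j=1,\dots,k$, and zero blocks elsewhere. Then $N$ is nilpotent, and $(N^j)_{k,0}=T_j$ for $j=1,\dots,k$. For $t>0$ we put
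$$D_t\equiv\diag(t^{-1}I,I,\dots,I,tI),\quad B_j\equiv t^{-2}D_tN^jD_t^{-1},\quad A\equiv I-B_1.$$
The matrix $A$ is nonsingular, and its minimal polynomial has degree $k+1$. For $j=1,\dots,k$ we have $(I-A)^j=t^{2-2j}B_j$, and for $t\to\infty$ the matrix $B_j$ converges to the matrix $\widehat T_j$ whose only nonzero block is $T_j$ in position $(k,0)$. Expanding the polynomials $p$ with $\deg(p)\leq k$ and $p(0)=1$ in powers of $1-z$, we find that the matrices $t^{2k-2}p(A)$ form the affine space
$$B_k+\spn\{I-t^{2-2k}B_k,\;B_1-t^{2-2k}B_k,\;\dots,\;B_{k-1}-t^{-2}B_k\},$$
where the spanning matrix that contains $B_j$ is $B_j-t^{2j-2k}B_k$. The spanning matrices converge to the linearly independent matrices $I,\widehat T_1,\dots,\widehat T_{k-1}$. Under such a limit the min-max value is continuous. The max-min value is upper semicontinuous, being a maximum over a compact set of an infimum of continuous functions.

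In the limit problem, $\widehat T_k$ is approximated from $\spn\{I,\widehat T_1,\dots,\widehat T_{k-1}\}$. The block $(k,0)$ shows that its min-max value is at least $\varphi(Y,\X)$. Setting the coefficient of $I$ to zero shows that its max-min value is at most $\psi_m(Y,\X)$. Hence $g_\F(k,m)\leq\psi_m(Y,\X)/\varphi(Y,\X)$.

(2) In view of (1), it remains to show that $g_\F(k,m)<1$ for the smallest $k$ with $c_\F(k,m)<1$. This is the number $k\geq2$ in Example~\ref{ex:strict}. We apply Lemma~\ref{lem:realize} to the matrices $X_1,\dots,X_k$ of that example. They have trace zero, so $r^{-1/2}[I_r,0]^T$ is a certificate for $X_*=A^k$. The first display in the proof of Lemma~\ref{lem:cert} gives $\varphi=\frac12$. Since $\varphi>0$ and the $X_j$ are linearly independent, so are $I,A,\dots,A^k$. Any certificate with $m$ columns has the form $[V_0^T,0]^T$, where $0\neq V_0\in\F^{r\times m}$ and $\tr(V_0^HX_jV_0)=0$ for all $j$. By Example~\ref{ex:strict} no such $V_0$ exists, and Lemma~\ref{lem:cert} yields $\psi_m<\varphi$.
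\end{proof}

For $m=1$, part (2) shows that worst-case and ideal GMRES can differ already in step $k=2$. Part (1) shows that $\psi_m/\varphi$ can be arbitrarily small in every step $k>m(m+3)/2$. The case $m=1$, $k=3$ is the result of Toh~\cite{To97}, whose matrices also contain entries of very different sizes. For doubled GMRES problems the ratio can be arbitrarily small from step $k=6$ on.

\section{Conclusions}

We have determined how many identical blocks make the max-min value of every $k$-dimensional spectral approximation problem equal to its min-max value, and how many make it positive. For real matrices the two numbers are the same. For complex matrices they can differ, but the smaller number already guarantees a fraction of more than $\pi/4$ of the min-max value, and this constant is sharp. The proof replaces the Hermitian matrix in the usual rank reduction by a normal matrix. The number of blocks needed for equality is the same for GMRES problems as for general ones.

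We have not found the exact value of $c_\C(k,m)$ for $m(m+2)\leq2k<m(m+3)-2$, where we only know that it lies in $[\gamma_{m+1},1)$. The first such case is $k=12$, $m=4$. We also have not decided whether $g_\F(k,m)$ is positive in the single step $k=m(m+3)/2$.

\end{document}
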